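# The Exact Price of Tempo in Non-stationary Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the time-elapsing model of Lee et al. (NeurIPS 2023), the environment drifts while the agent trains, and the agent decides when to interact. Interaction times have so far been chosen by minimizing upper bounds. We determine the minimax regret itself, for optimizers that access a forecast model through a critic with arbitrarily small positive error. Let $v$ be the speed of the drift, $H=1/(1-\gamma)$, $\Delta_k$ the training time before episode $k$, and $\varepsilon_k$ the forecast error. Up to vanishing terms, the minimax regret of episode $k$ from the worst initial state is
$$E_k=\gamma^{\Delta_k}\left(E_{k-1}+2Hv\Delta_k\right)+\left(1-\gamma^{\Delta_k}\right)2H\varepsilon_k .$$
The lower bound covers randomized agents, parallel updates and adaptively chosen times. We then optimize the times when $\varepsilon_k=\kappa v\Delta_k$. If the number of episodes is free, a constant tempo is optimal, and more than one update per episode helps exactly when $\kappa<\gamma/(1+\gamma)$. If the number of episodes is prescribed, equal spacing can lose a factor of order $H/\ln H$. Bursts of interactions separated by long training pauses are then asymptotically optimal, including the leading constant.

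## 1 Introduction

A policy is computed from a model and deployed later. In a non-stationary environment, the model ages while the computation runs. Lee et al. [1] formalized this by charging one second for each policy update. Their ProST framework forecasts the MDP of the next episode and trains on it for $\Delta$ seconds. It chooses $\Delta$ by balancing a bound on the forecasting regret $\mathfrak R_I$ against a bound on the optimization regret $\mathfrak R_{II}$.

This leaves two questions. The bound on $\mathfrak R_{II}$ concerns natural policy gradient, so could a better optimizer change the trade-off or remove it? And although [1] asks for the optimal *sequence* of interaction times, it searches only over equally spaced sequences. Is anything lost by this restriction?

An example shows what is at stake. Take $\gamma=0.99$ and exact forecasts, and require one episode per 20 seconds on average. With equal spacing, our lower bound shows that every optimizer has worst-case regret at least $89.8$ per episode in the long run, in units of $2vH$. Suppose instead that the agent trains for 476 seconds, plays 25 episodes one second apart, and repeats. It uses the same numbers of episodes and updates, and value iteration now loses less than $16.3$ per episode (Appendix A).

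The explanation is that **the $i$-th most recent update is responsible for the $i$-th step of the episode**. The agent pays for the staleness of the model used in that update, discounted as that step is discounted. Value iteration achieves this accounting. To show that nothing does better, we build an environment whose rewards become visible along a chain at exactly the speed at which updates can carry information along it.

Theorems 1 and 2 give the matching bounds for every schedule. Theorem 3 transfers the lower bound, up to a constant, to the fixed initial state used in [1]. Theorems 4 and 5 find the best schedules. To our knowledge, these are the first algorithm-independent lower bounds on the optimization regret in this model. Earlier work is discussed in Appendix B, and proofs are in Appendix C.

**Notation.** We write $[N]=\{1,\dots,N\}$, $x^+=\max(x,0)$ and $x\wedge y=\min(x,y)$. Unmarked norms are maximum norms, and $(\pi Q)(s)=\sum_a\pi(a|s)Q(s,a)$. Values are infinite-horizon and discounted by $\gamma\in(0,1)$, the case to which the analysis in [1] reduces. Throughout, $H=1/(1-\gamma)$.

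## 2 Problem statement: Charging time for computation

### 2.1 Time-elapsing MDP

The environment is a family $\mathcal M_t=(\mathcal S,\mathcal A,P_t,R_t,\gamma)$, $t\in[0,T]$, of finite MDPs, fixed in advance. All true and forecast rewards lie in $[-r_{\max},r_{\max}]$. Put $V_{\max}=Hr_{\max}$ and
$$\operatorname{dist}(\mathcal M,\mathcal M')=\max_{s,a}\Big\{|R-R'|(s,a)+\gamma V_{\max}\|(P-P')(\cdot|s,a)\|_1\Big\}.$$
For $\|V\|\le V_{\max}$, this bounds the change in $R+\gamma PV$. Hence the value of any policy, and the optimal value, change by at most $H\operatorname{dist}(\mathcal M,\mathcal M')$.

**Assumption 1 (Environment tempo).** For some $v>0$, $\operatorname{dist}(\mathcal M_t,\mathcal M_{t'})\le v|t-t'|$.

Thus $B=vT$ bounds a weighted combination of reward and transition variation, playing the role of the variation budgets of [1].

### 2.2 Schedules and forecasts

A *schedule* is a sequence of integers $0=t_0<t_1<\dots<t_K\le T$, with gaps $\Delta_k=t_k-t_{k-1}$. The agent follows some schedule from an admissible set $\mathcal T$. It announces $t_k$ at time $t_{k-1}$, possibly on the basis of what it has seen. In [1] the schedule is fixed beforehand, which is the case $|\mathcal T|=1$.

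After the announcement, the forecaster issues a model $\widehat{\mathcal M}_k$. As in ProST, trajectories go to the forecaster and the optimizer works on the forecast. We describe the forecaster only by its accuracy.

**Assumption 2 (Forecast accuracy).** We have $\operatorname{dist}(\widehat{\mathcal M}_k,\mathcal M_{t_k})\le\varepsilon_k$, where $\varepsilon_k\le\bar\varepsilon$ is a known function of $t_1,\dots,t_k$ and $\varepsilon_k\le\varepsilon_{k-1}+v\Delta_k$.

The last inequality can always be arranged by reissuing the previous forecast. At time $0$, the agent receives the optimal value function and an optimal policy of an initial model $\widehat{\mathcal M}_0$ with accuracy $\varepsilon_0$.

### 2.3 Policy updates and regret

**Definition 1 (Critic call).** Fix $\delta>0$ and $C\ge V_{\max}$. The agent submits a stationary policy $\pi$, a vector $U\in[-C,C]^{\mathcal S}$ and a number $\lambda\in[0,1]$. It receives a table within $\delta$, in maximum norm, of the solution of
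$$Q=\widehat R+\gamma\widehat P(\lambda\,\pi Q+U),\tag{1}$$
where $(\widehat R,\widehat P)$ is the current forecast.

Taking $\lambda=1$ and $U=0$ gives $Q^\pi$. Taking $\lambda=1$ and an entropy bonus for $U$ gives the soft critic of [1], which also has error $\delta$. Taking $\lambda=0$ gives a Bellman backup of $U$.

Second $u$ is the interval $(u-1,u]$. In each second the agent may make $n\ge1$ calls in parallel. Its other computation, its memory and its randomness are unrestricted. At time $t_k$ it outputs a Markov policy $\pi^k$, whose decision rule may depend on the step of the episode. Its regret in that episode is
$$\operatorname{Gap}_k=\max_s\big(V^*_{t_k}(s)-V^{\pi^k}_{t_k}(s)\big).$$
An *instance* consists of an environment, a forecaster and a critic satisfying these conditions.

## 3 Future policy optimizer

For a given schedule, define $E_0=2H\varepsilon_0$ and
$$E_k=\gamma^{\Delta_k}(E_{k-1}+2Hv\Delta_k)+(1-\gamma^{\Delta_k})\,2H\varepsilon_k.\tag{2}$$

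### 3.1 An optimal optimizer

We run value iteration across the changing forecasts, without restarts. Following Scherrer and Lesner [3], we play its greedy rules in reverse order.

Let $V_0,\mu_0$ be the initial value function and policy. In second $u$, request a backup $\widetilde Q_u$ of $V_{u-1}$. Let $\mu_u$ be greedy for $\widetilde Q_u$, and let $V_u$ be $\max_a\widetilde Q_u(\cdot,a)$ clipped to $[-V_{\max},V_{\max}]$. At time $t_k$, play $(\mu_{t_k},\mu_{t_k-1},\dots,\mu_1,\mu_0,\mu_0,\dots)$.

**Theorem 1 (Upper bound).** On every instance and every schedule, this optimizer satisfies $\operatorname{Gap}_k\le E_k+2H\delta$ for all $k$.

### 3.2 The matching lower bound

**Theorem 2 (Lower bound).** Let $L\ge1$ be an integer with $\bar\varepsilon+vL\le r_{\max}$, and put
$$\xi=4H\gamma^{L+1}(\bar\varepsilon+vL+vH).$$
For every $\delta>0$ and $p\in(0,1)$, there is a distribution over instances on which every agent, with probability at least $1-p$, has
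$$\operatorname{Gap}_k\ge E_k-\xi\qquad\text{for all }k\text{ simultaneously}.$$
Here $E_k$ is computed along the schedule that the agent actually follows. The transition kernel is constant in time. The numbers of states and actions are polynomial in $J,T,n,L,H,C/\delta,r_{\max}/\xi$ and $1/p$, where $J$ is the number of nonempty prefixes of schedules in $\mathcal T$.

The slack $\xi$ decays exponentially in $L/H$. The two theorems therefore identify $E_k$ as the minimax regret when the critic is accurate and $vH$ is small compared with $r_{\max}-\bar\varepsilon$. In particular, one backup per second is as good as any fixed number of parallel policy evaluations.

For a fixed schedule $J=K$, and for unrestricted adaptive schedules $J<2^T$. If the kernel may also drift, the hard instance for a fixed schedule need not grow with $T$.

**Proposition 1 (Size independent of $T$).** Fix a schedule with gaps at most $\bar\Delta$. Theorem 2 remains true with $J$ and $T$ in the size bound replaced by $\bar\Delta+V_{\max}/v$, provided the kernel may drift and the probability $1-p$ refers to each episode separately.

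### 3.3 A fixed initial state

The dynamic regret in [1] uses the same initial distribution in every episode. This helps the agent, because a good route found for one episode is still available in the next. The following theorem limits that advantage. Let $E'_k$ be given by (2) with each $\varepsilon_j$ replaced by $\varepsilon_j\wedge vH$.

**Theorem 3 (Fixed initial state).** Fix a schedule and an integer $L\ge1$ with $v(2H+L)\le r_{\max}$. Put $\xi=4vH\gamma^{L+1}(2H+L)$. There is a distribution over instances of polynomial size, with a common initial state $s_0$, such that for every agent and every $k$,
$$\mathbb E\big[V^*_{t_k}(s_0)-V^{\pi^k}_{t_k}(s_0)\big]\ge\frac{\gamma}{10}E'_k-\xi .$$

## 4 Time optimizer

Choosing interaction times is now a deterministic problem about (2). In this section we take
$$\varepsilon_0=0,\qquad \varepsilon_k=\kappa v\Delta_k,\qquad\kappa\in[0,1].$$
Thus $\kappa$ is the fraction of the drift that the forecaster fails to predict. The recursion becomes
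$$E_k=\gamma^{\Delta_k}E_{k-1}+(1-\gamma^{\Delta_k})F(\Delta_k),\qquad F(\Delta)=2Hv\Delta\Big(\kappa+\frac{\gamma^\Delta}{1-\gamma^\Delta}\Big).\tag{3}$$

### 4.1 Analysis of $\mathfrak R_{II}$

At a constant tempo $\Delta$, (3) gives $E_k=(1-\gamma^{t_k})F(\Delta)$. With exact forecasts and $T=K\Delta$, the total as $K\to\infty$ is
$$\sum_{k=1}^KE_k=(1+o(1))\,\frac{2HB\,\gamma^\Delta}{1-\gamma^\Delta}.$$
The corresponding term in [1] is $(\gamma+2)C_1(K-1)(1-\eta\tau)^{\Delta-1}$, where the step size $\eta$ and the entropy weight $\tau$ satisfy $1-\eta\tau\ge\gamma$. Its best exponential rate therefore cannot be improved by any optimizer in our model.

Its prefactor can be improved, since the variation budget replaces the number of episodes. Proposition 1 of [1] takes $\Delta$ of order at least $H\log K$ to obtain sublinear regret. By Theorem 1, $\Delta=1$ already costs at most $2H^2B$, apart from the critic error.

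### 4.2 Optimal tempo when the number of episodes is free

**Theorem 4 (A threshold for longer training).** Let $\kappa>0$, and let $\Delta^*$ minimize $F$ over the positive integers. Every schedule satisfies $E_k\ge(1-\gamma^{t_k})F(\Delta^*)$, with equality at the constant tempo $\Delta^*$. The tempo $\Delta=1$ is optimal if and only if
$$\kappa\ge\frac{\gamma}{1+\gamma}.$$

For $\gamma$ near one, waiting in order to train reduces the regret per episode only if the forecaster predicts more than half of the drift.

### 4.3 Optimal times when the number of episodes is prescribed

Suppose the agent must play $K$ episodes by time $T=DK$, where $D$ is an integer. Define
$$\mathcal E^*(D)=\liminf_{K\to\infty}\ \min_{t_K\le DK}\ \frac1K\sum_{k=1}^KE_k .$$

**Theorem 5 (Bursts are optimal).** Let $2\le D\le H$ and $\theta=\kappa+\frac1{2D}$.

1. Equally spaced schedules have long-run average regret at least $\frac23vH^2$.
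2. As $\theta\to0$, uniformly in the other parameters,
$$\mathcal E^*(D)=(2+o(1))\,vH^2\,\theta\ln\frac1\theta .$$
This is attained by alternating a pause of $(1+o(1))H\ln(1/\theta)$ seconds with a burst of $(1+o(1))(H/D)\ln(1/\theta)$ episodes one second apart.

Both lower bounds also hold with $E'_k$ in place of $E_k$.

For $\kappa=0$ and $D=\lfloor H\rfloor$, equal spacing loses a factor of order $H/\ln H$. By Theorem 3, this separation also holds for the fixed-start dynamic regret of [1]. For that metric, bursts are optimal within a constant factor among schedules fixed in advance.

## 5 Discussions

The lower bounds concern optimizers that use the forecast through a critic. They do not apply to a planner that reads the whole transition table at no cost. The hard instances are large, and the critic chooses its errors adversarially. The tolerance $\delta$ may be arbitrarily small, but we make no claim for $\delta=0$.

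We take the forecast errors as given, so the theorems do not say which errors are statistically achievable. Also, as in [1], regret is charged only at interactions. Bursts would be less attractive if the agent also paid during its pauses.

## 6 Conclusion

The trade-off between training and drift is not an artifact of natural policy gradient. Its minimax value is the recursion (2), for every sequence of interaction times. That recursion justifies a constant tempo when the number of episodes is free, and shows that a constant tempo can be far from optimal otherwise.

The exact constant for a fixed initial state remains open. So does the minimax regret of an optimizer that may query forecasts of several future episodes.

## References

[1] H. Lee, Y. Ding, J. Lee, M. Jin, J. Lavaei, S. Sojoudi. Tempo adaptation in non-stationary reinforcement learning. NeurIPS, 2023.

[2] H. Lee, M. Jin, J. Lavaei, S. Sojoudi. Pausing policy learning in non-stationary reinforcement learning. ICML, 2024.

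[3] B. Scherrer, B. Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. NeurIPS, 2012.

[4] N. Musavi, M. Ornik. Dynamic regret in time-varying MDPs with intermittent information. arXiv:2604.13255.

[5] N. Musavi, G. Puthumanaillam, R. Hernandez, W. Schafer, M. Ornik. When should a robot replan? Regret-guided update scheduling in time-varying MDPs. arXiv:2606.16972.

[6] O. Besbes, Y. Gur, A. Zeevi. Optimal exploration-exploitation in a multi-armed-bandit problem with non-stationary rewards. arXiv:1405.3316.

[7] W. Mao, K. Zhang, R. Zhu, D. Simchi-Levi, T. Başar. Model-free non-stationary RL: Near-optimal regret and applications in multi-agent RL and inventory control. arXiv:2010.03161.

[8] S. Khodadadian. Stochastic tracking of drifting affine fixed points. arXiv:2610.25699.

[9] C. Papadimitriou, B. Peng. The complexity of non-stationary reinforcement learning. arXiv:2307.06877.

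[10] L. Madden, S. Becker, E. Dall'Anese. Bounds for the tracking error of first-order online optimization methods. arXiv:2003.02400.

[11] E. Johnson, C. Pike-Burke, P. Rebeschini. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. NeurIPS, 2023.

[12] A. Barua, S. Khodadadian. Nearly minimax-optimal sample complexity of natural policy gradient with a matching information-theoretic lower bound. arXiv:2611.28628.

[13] V. Goyal, J. Grand-Clément. A first-order approach to accelerated value iteration. Operations Research, 2023.

[14] D. Bertsekas, J. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[15] M. Kearns. Efficient noise-tolerant learning from statistical queries. Journal of the ACM, 1998.

[16] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. Journal of Complexity, 1994.

## Appendix A. Details on Introduction

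Put $e_k=E_k/(2vH)$. With exact forecasts, $e_k=\gamma^{\Delta_k}(e_{k-1}+\Delta_k)$. For $\gamma=0.99$, the constant gap 20 has fixed point $20\gamma^{20}/(1-\gamma^{20})>89.8$, and smaller gaps are worse.

In the burst schedule, each unit gap raises $e_k$ by at most one. Since $\gamma^{476}<0.0084$, the value just after a pause is at most $500\gamma^{476}/(1-\gamma^{476})<4.3$. The average over the 25 episodes of a burst is therefore below $4.3+12$.

## Appendix B. Related Works

**Choosing when to train.** The model and the scheduling question come from [1]. Its sequel [2] balances update and hold periods, again by minimizing an upper bound. Musavi and Ornik [4] bound the regret of skipping updates in time-varying MDPs, and [5] uses such an analysis to schedule them. Our schedules minimize a quantity that is also a lower bound.

**Lower bounds under drift.** The bounds in [6, 7, 8] arise from noisy observations, whereas ours persist with perfect forecasts. Papadimitriou and Peng [9] prove conditional running-time hardness for maintaining the solution of a changing MDP. The closest result in spirit is that of Madden, Becker and Dall'Anese [10]. It is a tracking lower bound in convex optimization, for methods whose iterates lie in the span of past gradients.

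**Lower bounds for a fixed MDP.** Johnson, Pike-Burke and Rebeschini [11] show that the rate $\gamma$ is optimal for policy mirror descent. Barua and Khodadadian [12] treat constant-step natural policy gradient, and Goyal and Grand-Clément [13] treat value methods under a span condition. These results involve neither drift nor schedules.

**Borrowed techniques.** Theorem 1 is the argument of [3] with time-dependent errors. Combination locks are a standard device in RL. An error that advances one state per iteration appears in the examples against specific algorithms in [14, Example 6.4] and [3]. Answering from an uninformative model within a tolerance is the usual argument in the statistical query model [15], and revealing one secret per round follows [16]. Our contribution is the timing of the rewards and forecasts that attains (2) at all episodes at once, together with the resulting scheduling theorems.

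## Appendix C. Proof of Theoretical Analysis

### C.1 Preliminary: staleness

For an integer $u\le t_k$, let $j(u)$ be the least $j\ge0$ with $t_j\ge u$. Define
$$d_k(u)=\varepsilon_{j(u)}+v\,(t_k-t_{j(u)}).$$
For $u\ge1$, this bounds the distance from $\mathcal M_{t_k}$ to the model used in second $u$. For $u\le0$, it bounds the distance to $\widehat{\mathcal M}_0$.

**Lemma 1.** We have $E_k=2\sum_{i\ge0}\gamma^i\,d_k(t_k-i)$ and $d_k(t_k-i)\le\bar\varepsilon+vi$.

*Proof.* The identity holds for $k=0$. For $k\ge1$, we have $d_k(t_k-i)=\varepsilon_k$ when $i<\Delta_k$, and $d_k(u)=d_{k-1}(u)+v\Delta_k$ when $u\le t_{k-1}$. Hence the right-hand side obeys (2). The inequality follows from $t_{j(u)}\ge u$. ∎

We will also use
$$\sum_{i>L}\gamma^i(\bar\varepsilon+vi)=H\gamma^{L+1}(\bar\varepsilon+vL+vH)=\xi/4.\tag{4}$$

### C.2 The hard instance

**Locks.** A lock has levels $i=0,\dots,L$. Level $i$ consists of the states $(i,x,y)$ with $x\in[N]$ and $y\in\{\pm1\}$. The action set is $[A]$.

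The *secret* of level $i$ is a sign vector $g_i\in\{\pm1\}^N$ together with a key $a_i\in[A]$. All signs and keys are independent and uniform. A state $(i,x,y)$ is *good* if $y=g_i(x)$, and *bad* otherwise. A state-action pair is *correct* if the state is good and the action is $a_i$.

A correct pair on level $i$ leads to a uniform good state of level $(i+1)\wedge L$. Every other pair leads to a uniform bad state of that level.

There is one lock for each of the $J$ prefixes. There is also a hub $s_0$ with zero reward. For each lock, one hub action leads to a uniform good state of its level 0, and we count that hub pair as part of the lock. The remaining hub actions lead to a sink with zero reward. We take $A\ge J$.

**Rewards.** Consider the lock of the prefix $(t_1,\dots,t_k)$, and call $t_k$ its *deadline*. Compute $\varepsilon_j$ and $j(\cdot)$ from this prefix. Set $j_i=j(t_k-i)$ and
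$$\sigma_i(t)=\big(\varepsilon_{j_i}+v\,((t\wedge t_k)-t_{j_i})\big)^+ .$$
At time $t$, level $i$ pays $\sigma_i(t)$ on correct pairs and $-\sigma_i(t)$ on the others. These rewards are $v$-Lipschitz in $t$, and
$$\sigma_i(t)\le\sigma_i(t_k)=d_k(t_k-i)\le r_{\max}.$$
The environment does not depend on the agent's choices.

**Forecasts.** The lock is *on track* for forecast $j\ge0$ if $j\le k$ and the first $j$ announced times agree with its prefix. We use the same term for the seconds spent on that forecast and for the episode that follows them.

When the lock is on track, the forecast replaces the reward by zero on every level with $j\le j_i$. In all other respects, forecasts are exact. This is permitted, because Assumption 2 gives
$$\sigma_i(t_j)=\big(\varepsilon_{j_i}-v(t_{j_i}-t_j)\big)^+\le\varepsilon_j\qquad(j\le j_i).$$
In particular, $\widehat{\mathcal M}_0$ has zero rewards. The agent is initialized with the zero value function and a fixed policy.

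**Critic.** The entries of the solution $Q$ of (1) on a lock depend only on the call and on that lock. We can therefore define the critic one lock at a time.

Suppose the lock is on track in second $u$. Its *front* is $f=t_k-u+1\ge1$. Levels $i<f$ are *closed*, and the others are *open*. A closed level has $t_k-i\ge u$, hence $j_i\ge j(u)$, so its forecast reward is zero.

Form a neutral version of the forecast as follows. The hub pair and all pairs on closed levels lead to a uniform state of their next level, good or bad. Everything else is unchanged. Let $Q^\circ$ solve (1) in this version. Then $Q^\circ$ involves no secret of a closed level.

The critic returns $Q^\circ$ on the lock if the lock is on track and $\|Q^\circ-Q\|\le\delta$ there. Otherwise it returns $Q$. This is a valid critic.

For a decision rule $\pi$, let $\phi_i(\pi)$ be the average of $\pi(a_i|s)$ over the good states $s$ of level $i$.

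**Lemma 2 (The first key stays hidden).** Let $0<\zeta\le\delta/(3H^2C)$, and fix an agent and a lock. Except with probability at most
$$q=\frac{(n+2)T}{A\zeta}+\frac{nT(L+1)}{N\zeta^2},$$
in every episode for which the lock is on track, the first two decision rules of the agent's policy satisfy $\phi_0\le\zeta$.

*Proof.* Fix the agent's randomness and the secrets of all other locks. Consider the *ideal run*, in which the critic always returns $Q^\circ$ on this lock while it is on track.

In the ideal run, whether the lock is on track in second $u$, and if so the calls made in that second, are determined by the secrets of levels above $f$. They are therefore independent of the secrets of levels $i\le f\wedge L$. Likewise, a policy issued while the lock is on track is determined without the secret of level 0.

If $\pi$ is independent of the secret of level $i$, then $\mathbb E\phi_i(\pi)=1/A$. Hence $\phi_i(\pi)>\zeta$ has probability at most $1/(A\zeta)$.

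If $U$ is independent of $g_i$, its mean over the good states of level $i$ differs from its mean over the whole level by
$$\frac1{2N}\sum_{x}g_i(x)\big(U(i,x,1)-U(i,x,-1)\big).$$
The deviation for the bad states is the negative of this. The sum is centered and has variance at most $C^2/N$. Its absolute value therefore exceeds $\zeta C$ with probability at most $1/(N\zeta^2)$.

By a union bound, with probability at least $1-q$ the ideal run has the following properties while the lock is on track.

- (a) Every call has $\phi_f(\pi)\le\zeta$, provided $f\le L$.
- (b) For every call and every $i\le f\wedge L$, the good and bad means of $U$ on level $i$ are within $\zeta C$ of its level mean.
- (c) The issued policies satisfy the conclusion of the lemma.

Assume (a)–(c). Fix a call and put $W=\lambda\pi Q^\circ+U$.

On a closed level, all pairs have the same reward and transition in the neutral version. Hence $Q^\circ$ and $W-U$ are constant on that level.

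On level $f$, if $f\le L$, the table $Q^\circ$ takes one value on correct pairs and one on the others. Both have absolute value at most $H(r_{\max}+C)\le2HC$. By (a), the good and bad means of $W-U$ differ by at most $4HC\zeta$, so each is within $2HC\zeta$ of the level mean.

Together with (b), this shows that on every level $i\le f\wedge L$, the good and bad means of $W$ are within $3HC\zeta$ of its level mean. Every transition altered in the neutral version leads to one of these levels. Therefore, on the lock,
$$\big\|Q^\circ-\widehat R-\gamma\widehat P(\lambda\pi Q^\circ+U)\big\|\le3HC\zeta .$$
The right side of (1) is a $\gamma$-contraction in $Q$, so $\|Q^\circ-Q\|\le3H^2C\zeta\le\delta$.

The actual critic thus also returns $Q^\circ$. By induction on the seconds, the actual run equals the ideal run, and (c) applies to it. ∎

### C.3 Proofs

**Proof of Theorem 1.** Fix $k$, and take all values in $\mathcal M_{t_k}=(R,P)$. Let $Y_u$ be the value of the policy $(\mu_u,\dots,\mu_1,\mu_0,\mu_0,\dots)$. For $1\le u\le t_k$,
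$$\|\widetilde Q_u-(R+\gamma PV_{u-1})\|\le d_k(u)+\delta .$$
Before clipping, $V_u(s)$ equals both $\max_a\widetilde Q_u(s,a)$ and $\widetilde Q_u(s,\mu_u(s))$. Compare the first expression with $V^*(s)=\max_a(R+\gamma PV^*)(s,a)$, and the second with $Y_u(s)=(R+\gamma PY_{u-1})(s,\mu_u(s))$. Clipping increases neither distance, so
$$\|V_u-V^*\|\le\gamma\|V_{u-1}-V^*\|+d_k(u)+\delta,$$
$$\|V_u-Y_u\|\le\gamma\|V_{u-1}-Y_{u-1}\|+d_k(u)+\delta .$$
At $u=0$ both distances are at most $Hd_k(0)$. Unrolling and applying Lemma 1 bounds each by $E_k/2+H\delta$ at $u=t_k$. Their sum bounds $\operatorname{Gap}_k$. ∎

**Proof of Theorem 2.** Take $\zeta=\min\{\delta/(3H^2C),\ \xi/(4V_{\max})\}$. Choose $A\ge J$ and $N$ so that $Jq\le p$. These choices give the stated polynomial size. With probability at least $1-p$, the conclusion of Lemma 2 holds for all locks.

On this event, consider episode $k$. The lock of the agent's actual prefix $(t_1,\dots,t_k)$ is on track. Start from a uniform good state of its level 0, and put
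$$G=\sum_{i\ge0}\gamma^i\sigma_{i\wedge L}(t_k)\le V_{\max}.$$
Playing the keys earns $G$, and no trajectory earns more. A trajectory whose first action is not the key enters the bad states and stays there, so it earns $-G$. The agent plays the first key with probability at most $\zeta$. Hence $\operatorname{Gap}_k\ge2G(1-\zeta)$.

Lemma 1 and (4) give $2G\ge E_k-\xi/2$, and the choice of $\zeta$ gives $2G\zeta\le\xi/2$. ∎

**Proof of Proposition 1.** We modify each lock so that its states can be reused. After the deadline $t_k$, decrease each $\sigma_i$ to zero at speed $v$. The rewards then vanish outside $I_k=[t_k-r_{\max}/v,\ t_k+r_{\max}/v]$.

Let $P^\circ$ send every pair of the lock to a uniform state of its next level. Replace the kernel by $\alpha(t)P+(1-\alpha(t))P^\circ$, where $\alpha=1$ on $I_k$ and $\alpha$ falls to zero on either side at speed $v/V_{\max}$. Each row of $P-P^\circ$ has $\ell_1$ norm one. The rewards and kernel of a lock never change at the same time, so Assumption 1 holds.

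Put $w=2V_{\max}/v$. Outside $[t_k-w,t_k+w]$, the lock has zero reward and does not depend on its secrets. Locks whose deadlines are more than $2w$ apart can therefore share states, and $\lceil2w\rceil+1$ copies suffice.

Apply the forecaster and critic rules of lock $k$ to its copy for forecasts with $t_j\in[t_k-w,t_k]$. Use exact forecasts and answers when no lock's rules apply. Earlier forecasts do not involve the secrets of lock $k$, and the specified forecasts occupy at most $w+\bar\Delta$ seconds.

The proof of Lemma 2 now applies with $T$ replaced by $w+\bar\Delta$. Indeed, mixing with $P^\circ$ keeps $Q^\circ$ two-valued on level $f$, and it only multiplies the residual by $\alpha\le1$. Since $\alpha(t_k)=1$, the final step of Theorem 2 is unchanged. Choose $q\le p$, with no union bound over locks. ∎

**Proof of Theorem 3.** The capped errors $\varepsilon_j\wedge vH$ satisfy Assumption 2 with $\bar\varepsilon=vH$. A forecaster that meets them also meets the original bounds. We use the capped errors throughout.

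Put $m=\lfloor H\rfloor$ and $\Pi=\lfloor3H\rfloor$, so that $\Pi-m\ge2H-1$. Choose a uniform residue class modulo $\Pi$. For each integer $b$ in that class, call $[b-m,b]$ a *window*. In each window that contains an interaction, activate the lock whose deadline is the last interaction of the window. All other locks have zero rewards and exact critics.

We change the active locks in two ways.

- Pairs that are not correct pay $0$ instead of $-\sigma_i(t)$.
- After the deadline $t_k$, we subtract $v\min\{t-t_k,\,2H-1\}$ from the rewards on all levels.

Rewards remain $v$-Lipschitz and bounded by $r_{\max}$. Lemma 2 still applies, since on-track forecast rewards still vanish on closed levels and depend on an open level only through the correctness of the pair. Choose $\zeta$ as before, and make the total failure probability at most $\xi/(4V_{\max})$.

Fix the residue class, and suppose $t_l\in[b-m,b]$. Let $t_k\ge t_l$ be the deadline in this window. For $t_k-t_l\le i\le L$, its lock has $\sigma_i(t_l)=d_l(t_k-i)$. Entering this lock and playing its keys gives, by Lemma 1 and (4),
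$$V^*_{t_l}(s_0)\ge\tfrac12\gamma^{1+t_k-t_l}E'_l-\xi/4\ge\tfrac12\gamma^{1+b-t_l}E'_l-\xi/4 .$$

We next bound the agent's value. An active lock from an earlier window passed its deadline at least $\Pi-m\ge2H-1$ seconds before $t_l$. Its best return is therefore at most
$$\sum_{i\ge0}\gamma^i(vH+vi)-vH(2H-1)=0 .$$
Every other active lock is on track. It pays nothing unless the agent's second decision rule plays its first key. The sink and the inactive locks pay nothing. Lemma 2 thus gives
$$\mathbb E\,V^{\pi^l}_{t_l}(s_0)\le\zeta V_{\max}+\xi/4\le\xi/2 .$$

Regret is nonnegative when $t_l$ lies in no window. Each offset $b-t_l\in\{0,\dots,m\}$ occurs with probability $1/\Pi$. Since $\gamma^{m+1}\le e^{-1}$, the expected regret is at least
$$\frac{\gamma E'_l}{2\Pi}\sum_{i=0}^m\gamma^i-\xi\ \ge\ \frac{1-e^{-1}}{6}\,\gamma E'_l-\xi\ \ge\ \frac{\gamma}{10}E'_l-\xi .\qquad∎$$

**Proof of Theorem 4.** A minimizer exists because $F(\Delta)\to\infty$. By (3),
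$$E_k-F(\Delta^*)\ge\gamma^{\Delta_k}\big(E_{k-1}-F(\Delta^*)\big),$$
with equality when $\Delta_k=\Delta^*$. Iterating from $E_0=0$ proves the first claim.

The function $x/(e^x-1)$ is convex on $(0,\infty)$, so $F$ is convex. Hence $\Delta=1$ is optimal exactly when $F(2)\ge F(1)$. Finally,
$$\frac{F(2)-F(1)}{2Hv}=\kappa+\frac{2\gamma^2}{1-\gamma^2}-\frac{\gamma}{1-\gamma}=\kappa-\frac{\gamma}{1+\gamma}.\qquad∎$$

**Proof of Theorem 5.** Put $e_k=E_k/(2vH)$, so that
$$e_k=\gamma^{\Delta_k}(e_{k-1}+\Delta_k)+(1-\gamma^{\Delta_k})\kappa\Delta_k.\tag{5}$$
For $E'_k$, the final factor $\kappa\Delta_k$ becomes $\kappa\Delta_k\wedge H$.

**1. Equal spacing.** For large $K$, the common gap satisfies $\Delta\le D\le H$. Dropping the last term of (5) gives
$$\liminf_k e_k\ge\frac{\Delta}{\gamma^{-\Delta}-1}\ge\frac{H}{\gamma^{-H}-1}\ge\frac H3 .$$
Here we used that $x/(e^x-1)$ decreases and that $\gamma^H\ge1/4$ for $H\ge2$. This proves part 1.

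For part 2, put $h=1/\ln(1/\gamma)\in[H-1,H]$ and $\ell=\ln(1/\theta)$. Since $H\ge D\ge1/(2\theta)$, both $H$ and $D$ tend to infinity as $\theta\to0$.

**2. Upper bound by bursts.** Let
$$m=\Big\lceil\frac{h(\ell+\ln\ell)}{D-1}\Big\rceil,\qquad\Lambda=m(D-1)+1 .$$
Repeat a block consisting of one gap $\Lambda$ and then $m-1$ unit gaps. A block has $m$ episodes and lasts $mD$ seconds. Any remaining episodes, fewer than $m$, use unit gaps and do not affect the limit.

We have $\Lambda=(1+o(1))H\ell$, $\ m=(1+o(1))\Lambda/D$ and $\gamma^\Lambda\le\theta/\ell$. By (5), a unit gap raises $e_k$ by at most one. If $y_r$ is the value just after the $r$-th pause, with $y_0=0$, then
$$y_{r+1}\le\gamma^\Lambda(y_r+m+\Lambda)+\kappa\Lambda .$$
Since $m\le\Lambda$, it follows that
$$y_r\le\frac{\kappa\Lambda+2\Lambda\gamma^\Lambda}{1-\gamma^\Lambda}=\kappa\Lambda+o(\theta\Lambda).$$
The average of $e_k$ over a block is at most $y_r+m/2\le(1+o(1))\theta H\ell$.

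**3. Lower bound for all schedules.** Define
$$\bar z=2\theta h\ell,\qquad X=h\ln(h/\bar z)=h(\ell-\ln2\ell),\qquad c=\gamma-\bar z/H,$$
and let $z_k=e_k\wedge\bar z$. Then $X=(1-o(1))H\ell$ and $c=1-o(1)$. For small $\theta$, we also have $X\ge h$ and
$$\kappa X+X/D\le2\theta X\le\bar z\le H.\tag{6}$$
Call a gap *long* if it exceeds $X$, and *short* otherwise.

After a long gap, (5) and (6) give $z_k\ge\kappa X$. This also holds in the capped recursion.

After a short gap, $e_k\ge\gamma^{\Delta_k}(z_{k-1}+\Delta_k)$. This expression is log-concave in $\Delta_k\in[1,X]$, so its minimum is at an endpoint. At $1$ it is at least $z_{k-1}+c$. At $X$ it is at least $X\gamma^X=X\bar z/h\ge\bar z$. Hence
$$z_k\ge(z_{k-1}+c)\wedge\bar z\qquad\text{after every short gap.}$$

Let $\operatorname{age}_k$ be the number of short gaps since the last long gap, or $\infty$ if no long gap has occurred. Put $m'=\lfloor X/D\rfloor$, which tends to infinity. By the two bounds above and (6), all but the first $\lceil\bar z/c\rceil$ episodes satisfy
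$$e_k\ge\kappa X+c\,(\operatorname{age}_k\wedge m').$$

There are at most $DK/X\le K/m'$ long gaps, so each finite age occurs at most $K/m'$ times. Therefore
$$\frac1K\sum_{k=1}^K(\operatorname{age}_k\wedge m')\ge\sum_{i=1}^{m'}\Big(1-\frac i{m'}\Big)=\frac{m'-1}{2}.$$
Letting $K\to\infty$, we obtain
$$\frac{\mathcal E^*(D)}{2vH}\ge\kappa X+\frac{c(m'-1)}2=(1-o(1))\,\theta H\ell .$$
This matches Step 2. ∎
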